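# Run sizes for finding a near-optimal order in constrained order-of-addition experiments

Claude

*Autonomous unpublished manuscript*

> *Abstract*: An order-of-addition (OofA) experiment is usually run to select a good order, but its design is usually chosen to estimate parameters. This paper determines how many runs the selection requires. The setting is the pairwise ordering model with normal errors of variance $\sigma^2$, for $m$ components under arbitrary consistent pairwise constraints. An explicit combinatorial index $\Lambda$ of the constraints is introduced. For designs fixed in advance, it is proven that $p+\sigma^2\Lambda^2/\delta^2$ runs are necessary and sufficient, up to powers of $\log m$, for a worst-case expected shortfall of at most $\delta$. Here $p$ is the number of parameters. The index can be approximated within a power of $\log m$ in polynomial time. For some constraints, $D$- and $G$-optimal designs need of order at least $m^{1/3}/\log^2m$ times more runs than necessary. For ordered groups with at most one constraint in each group, the full design is optimal within an absolute constant, even among sequential experiments. In particular, the minimax shortfall without constraints has order $\sigma(m^3/n)^{1/2}$ for $n\ge 8p$ runs, whether or not the runs are chosen sequentially.

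## 1 Introduction

The response in an order-of-addition (OofA) experiment depends on the sequence in which $m$ components are applied, and the experimenter hopes to leave with a nearly best sequence. The standard model is the pairwise ordering (PWO) model of Van Nostrand (1995). Peng, Mukerjee and Lin (2019) proved that the full design is optimal for this model under a wide class of estimation criteria. Fractions with the same moment matrix were studied by Voelkel (2019) and Chen, Mukerjee and Lin (2020), among others. Lin and Chen (2023) searched for the best order sequentially, without a model.

In scheduling and survey design, some components must precede others. Chen, Lin, Rios and Zhang (2025) treated ordered groups of components, with at most one further constraint in each group. They proved that the full design is $D$- and $G$-optimal in this case and constructed optimal fractions. They also showed that the full design can fail to be optimal under other constraints, and left general constraints open. Rios and Lin (2025) gave numerical methods for constraints described by a directed acyclic graph.

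These designs are meant to make the search for the best feasible order economical. Three questions about that search remain. How many runs does it take under a given set of constraints? Are designs that are optimal for estimation also good for selection? Would a sequential experiment do much better?

The strongest applicable results come from best-arm identification in linear bandits. With $p$ parameters and $N$ feasible orders, a $G$-optimal design gives a run size proportional to $p\log N$. Katz-Samuels et al. (2020) introduced designs that minimize a Gaussian width. Maiti, Xu and Jamieson (2026) proved that the smallest width determines the minimax run size of a fixed design. They bounded it for balls, cubes, sets of fixed size and multi-task bandits. They also showed that sequential sampling gives a polynomial saving for some design spaces. For an OofA experiment, however, the width is a minimum over distributions on exponentially many orders, and its objective involves a random linear ordering problem. This characterization does not say how the run size depends on the constraints, and the bound $p\log N$ can be too large by a power of $m$.

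This paper answers the first question for fixed designs and every consistent set of pairwise constraints, up to logarithmic factors. The run size is governed by pairs of sets of components that can be interleaved freely, through their sizes and their longest chains. The answer to the second question is positive for the constraints of Chen et al. (2025) and negative in general. The third question is settled for the constraints of Chen et al. (2025), including the unconstrained experiment: sequential experimentation gains at most a constant factor.

Section 2 defines the selection risk and the index. Section 3 states the main theorem, and Section 4 constructs designs that attain it. Section 5 examines full and $D$-optimal designs. Sequential experiments are treated in Section 6, and Section 7 concludes. The proofs are in the Appendix.

## 2 Modeling the search for an optimal order

### 2.1 Preliminaries

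Write $i\to j$ if component $i$ must precede component $j$. A consistent set of constraints, together with all constraints that it implies, is a partial order $P$ on $\{1,\dots,m\}$. Let $\Pi_P$ be the set of feasible orders. A *chain* is a set whose order is completely prescribed, and $h(B)$ denotes the size of a longest chain in a set $B$.

A pair of components is *free* if neither is required to precede the other. Let $E$ be the set of free pairs, assumed nonempty, and put
$$p=1+|E|,\qquad L=1+\lceil\log_2m\rceil .$$
The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

Let $I_{ij}(\pi)$ be $1$ if $i$ precedes $j$ in $\pi$, and $-1$ otherwise. Let $z(\pi)$ list these factors, one for each free pair. The model is
$$y=\beta_0+z(\pi)^T\beta+\epsilon,\qquad \pi\in\Pi_P, \tag{1}$$
with independent $N(0,\sigma^2)$ errors. For ordered groups $G_1\to\cdots\to G_{n_G}$, this is the pairwise-group constrained ordering (PWGCO) model of Chen et al. (2025). With at most one additional constraint in each group, it is their mixed-pairwise constrained ordering (MPWCO) model.

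For a design measure $\xi$ on $\Pi_P$, let $M(\xi)$ be the moment matrix of $(1,z^T)^T$, and let $\Sigma(\xi)$ be the covariance matrix of $z$. The full design corresponds to the uniform measure $\xi_0$. Any free pair can be made adjacent in a feasible order and then exchanged. Hence the differences $z(\pi)-z(\pi')$ span $\mathbb R^E$, and all $p$ parameters are estimable.

### 2.2 The selection risk

After the experiment, a feasible order $\hat\pi$ is selected. Its *shortfall* is
$$\max_{\pi\in\Pi_P}z(\pi)^T\beta-z(\hat\pi)^T\beta .$$
A *fixed design* $D$ is a deterministic list of $n$ feasible orders, with repetitions allowed. Its risk $R(D)$ is the infimum, over selection rules, of the largest expected shortfall over all $(\beta_0,\beta)$. Let $R_n(P)$ be the smallest risk of an $n$-run fixed design. Define $R_n^{\rm seq}(P)$ in the same way when each run may be random and may depend on earlier responses. Clearly $R_n^{\rm seq}(P)\le R_n(P)$.

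The Gaussian width of a design measure is
$$W(\xi)=\mathbb E\max_{\pi\in\Pi_P}z(\pi)^TZ,\qquad Z\sim N(0,\Sigma(\xi)^{-1}),$$
with $W(\xi)=\infty$ if $\Sigma(\xi)$ is singular. Put $W(P)=\inf_\xi W(\xi)$. Apart from the constants and the intercept, the next lemma is known (Katz-Samuels et al., 2020; Maiti et al., 2026). A short proof is included.

**Lemma 1.** *(a) If an $n$-run design $D$ has design measure $\xi$, then*
$$(1-2^{-1/2})\frac{\sigma W(\xi)}{\sqrt n}\le R(D)\le\frac{\sigma W(\xi)}{\sqrt n}.$$
*For nonsingular $D$, the upper bound holds for the rule that maximizes the least squares fit.*

*(b) For every $\xi$ and every $n\ge8p$, there is an $n$-run design whose measure has width at most $\sqrt{18}\,W(\xi)$.*

Thus the number of runs that a design measure needs for a given small risk is proportional to $W(\xi)^2$.

### 2.3 An index of the constraints

Two disjoint nonempty sets of components form a *parallel pair* $(A,B)$ if $\{u,v\}$ is free for all $u\in A$ and $v\in B$. Constraints inside $A$ and inside $B$ are allowed. The value of the pair is
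$$\operatorname{val}(A,B)=\frac{|A|\,|B|}{\sqrt{\max\{|A|,\,h(B)\}}}.$$
Parallel pairs $(A_1,B_1),\dots,(A_t,B_t)$ form a *series* if some feasible order places all of $A_i\cup B_i$ before all of $A_{i+1}\cup B_{i+1}$ for every $i<t$. The index of $P$ is
$$\Lambda(P)=\max\sum_{i=1}^t\operatorname{val}(A_i,B_i),$$
where the maximum is over all series.

**Example 1.** Under the PWGCO or MPWCO model, let
$$\Lambda_0=\sum_g|G_g|^{3/2},$$
where the sum is over the groups that contain a free pair. Every parallel pair lies in one group and has value at most $(|A|+|B|)^{3/2}$. Conversely, delete one member of each within-group constraint and split each group in the sum into two nearly equal parts. These observations give $c\Lambda_0\le\Lambda(P)\le\Lambda_0$.

**Example 2.** Suppose that two jobs consist of $a$ and $b\ge a$ operations, each job in a prescribed order, and that the jobs may be interleaved. A parallel pair takes $a_i$ operations from the first job and $b_i$ from the second. Its value is at most $a_i\sqrt b$, with equality for the two whole jobs. Therefore $\Lambda(P)=a\sqrt b$.

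## 3 Run sizes under arbitrary pairwise constraints

The main result is that the index determines the minimax risk of fixed designs up to logarithmic factors.

**Theorem 1.** *Under Model (1), for every partial order $P$ with a free pair,*
$$\frac{\Lambda(P)}{192L}\le W(P)\le CL^5\Lambda(P).$$
*Consequently,*
$$\frac cL\cdot\frac{\sigma\Lambda(P)}{\sqrt n}\le R_n(P)\le CL^5\cdot\frac{\sigma\Lambda(P)}{\sqrt n},$$
*where the lower bound holds for all $n\ge1$ and the upper bound for all $n\ge8p$.*

A design with fewer than $p$ runs is singular and has infinite risk. This gives the following statement about run sizes.

**Corollary 1.** *Let $n(P,\delta)$ be the smallest size of a fixed design with risk at most $\delta>0$. Then*
$$c\left(p+\frac{\sigma^2\Lambda(P)^2}{L^2\delta^2}\right)\le n(P,\delta)\le C\left(p+\frac{L^{10}\sigma^2\Lambda(P)^2}{\delta^2}\right).$$

Some logarithmic factor is unavoidable in Theorem 1. When $a=1$ in Example 2, the model assigns unrelated means to $m$ orders. The width then has order $\sqrt{m\log m}$ (Maiti et al., 2026), while $\Lambda(P)=\sqrt{m-1}$.

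**Example 3.** Take one group of size $k^2$, followed by $k^3$ groups of size two. Then $\Lambda(P)^2$ has order $m^2$, whereas $p\log N$ has order $m^{7/3}$.

## 4 Construction of designs for selecting an order

The construction has two stages. First, the free pairs are divided into pieces according to the structure of $P$. Second, the pieces are sorted by their number of pairs per bit of ordering information, and one design is built for each scale.

### 4.1 A partition of the free pairs

For $F\subseteq E$, call the restriction $z_F(\pi)$ the *pattern* of $\pi$ on $F$. Let $H(F)$ be the base-two logarithm of the number of feasible patterns, and define
$$\operatorname{cost}(F)=\sqrt{|F|\,H(F)}.$$
If $F$ is nonempty, then $1\le H(F)\le|F|$.

Two tools are needed. The first is the *greedy chain partition* of a set of components, obtained by repeatedly removing a longest chain. Let $\ell(v)$ be the size of the chain that contains $v$. The set $\{v:\ell(v)\le K\}$ has no chain longer than $K$. The sets $\{v:2^j\le\ell(v)<2^{j+1}\}$ are called *length classes*, and there are at most $L$ of them.

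The second tool is a version of the bipartite Dilworth theorem of Fox (2006); see also Tomon (2016). It is proved in the Appendix in the algorithmic form needed here.

**Lemma 2.** *In any set of $s\ge8$ components, one can find in polynomial time either*

1. *sets $B^-$ and $B$, each of size $\lceil s/8\rceil$, with $w\to v$ for all $w\in B^-$ and $v\in B$; or*
2. *a parallel pair whose two sets each have size at least $s/(4L)$.*

**Construction 1.**

*Step 1.* Take a feasible order and bisect it recursively into consecutive segments. For every segment with at least two components, let $X$ and $Y$ be its first and second halves, and carry out Steps 2–5. Deletions apply only to the current segment.

*Step 2.* If no free pair joins $X$ and $Y$, finish this segment. Otherwise, record one such pair as a parallel pair of value one. Put $k=\max\{|X|,|Y|\}$. The next steps are stated for $k=|Y|$. If $|X|>|Y|$, apply them with $X,Y$ exchanged and all constraints reversed.

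*Step 3.* Form the length classes of $Y$, and call a class *large* if it has at least $k/(2L)$ members. If $k\ge16L$, apply Lemma 2 to each large class.

*Step 4.* If $k<16L$, or if Lemma 2 returns a parallel pair, make one piece from all remaining free pairs between $X$ and $Y$. Record the returned pair, if any, with its larger set first. Finish this segment.

*Step 5.* Otherwise, take the sets $B^-,B$ of each large class. Let $A$ consist of the members of $X$ that form a free pair with some member of $B$. If $A$ is nonempty, make one piece from the free pairs between $A$ and $B$, and record $(A,B^-)$. Delete all the sets $B$ from $Y$ and return to Step 2.

*Step 6.* At each depth of the bisection, add the largest recorded values of the segments. Output the largest of these sums, denoted by $\hat\Lambda$, and the pieces.

**Theorem 2.** *Construction 1 runs in time polynomial in $m$. Its pieces partition $E$ and have total cost at most $CL^{9/2}\hat\Lambda$. Moreover,*
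$$\hat\Lambda\le\Lambda(P)\le CL^6\hat\Lambda .$$

The required run size can therefore be found, up to logarithmic factors, without listing or counting the feasible orders.

### 4.2 A design from the partition

The next construction combines the chaining idea of Dudley (1967) with $D$-optimal designs for differences of orders.

**Construction 2.**

*Step 1.* Input a partition of $E$ into nonempty pieces. For $j=1,\dots,L$, let $E_j$ be the union of the pieces $F$ with $2^{j-1}\le\sqrt{|F|/H(F)}<2^j$.

*Step 2.* For $j=0,\dots,L$, choose one feasible order for each pattern on $\bigcup_{i>j}E_i$. Let $\pi^{(j)}$ be the chosen order with the same pattern as $\pi$.

*Step 3.* For $j=1,\dots,L$, let $\mathcal D_j=\{z(\pi^{(j-1)})-z(\pi^{(j)}):\pi\in\Pi_P\}$. For each vector in $\mathcal D_j$, fix two orders that produce it. Let $\eta_j$ be a $D$-optimal measure on $\mathcal D_j$ for the linear model without intercept on its span.

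*Step 4.* Choose $j$ uniformly, draw a vector from $\eta_j$, and choose one of its two orders with probability $1/2$. Output the distribution $\xi$ of this order.

**Theorem 3.** *If the input partition has total cost $T$, then the measure from Construction 2 satisfies $W(\xi)\le8\sqrt L\,T$.*

Lemma 1(b) turns this measure into an exact design of any size $n\ge8p$. The sets $\mathcal D_j$ may be exponentially large, so no polynomial running time is claimed for Construction 2.

## 5 Comparison with full and $D$-optimal designs

The classical designs suit group constraints, but they can be wasteful under other constraints.

**Theorem 4.** *(a) Under the PWGCO and MPWCO models, $W(\xi_0)\le C\Lambda_0$.*

*(b) For two chains of length $k$, as in Example 2, $W(\xi_0)\ge\frac14\binom{2k}{k}^{1/2}$, whereas $\Lambda(P)=k^{3/2}$.*

*(c) Let $P$ consist of a chain of $d^3$ components, followed by a group of $d\ge2$ mutually unconstrained components, together with one component that is subject to no constraint. Then $W(P)\le CLm^{1/2}$, but every $D$-optimal measure, and hence every $G$-optimal measure, has $W(\xi)\ge cm^{2/3}$.*

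In (b), the full design needs exponentially more runs than necessary. In (c), a $D$-optimal design needs at least $cm^{1/3}/L^2$ times as many runs as necessary to reach a small risk. It spends almost all its runs moving the extra component along the chain. Most of the parameters lie there, but most of the choices for that component lie within the group.

## 6 Extension to sequential experiments

A sequential experiment can concentrate on promising orders, so the lower bound of Theorem 1 does not apply to it. The following bound does.

**Theorem 5.** *Let $P$ be any partial order. Suppose that $G_1,\dots,G_t$ are disjoint sets of at least two components, that no constraint joins two members of the same set, and that the sets appear one after another in some feasible order. Under Model (1), for every $n\ge1$,*
$$R_n^{\rm seq}(P)\ge\frac{c\,\sigma}{\sqrt n}\sum_{g=1}^t|G_g|^{3/2}.$$

For groups of size two, the design space is a cube and this rate is known; see Maiti et al. (2026). The new part is the exponent $3/2$ for large groups. The proof uses the whole parameter space, including coefficients that are large compared with $\sigma/\sqrt n$.

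Apply Theorem 5 after omitting one member of each within-group constraint. Together with Theorem 4(a) and Lemma 1, this gives a result without logarithmic factors.

**Corollary 2.** *Under the PWGCO and MPWCO models, every $n$-run design $D$ with the moment matrix of the full design satisfies*
$$\frac{c\,\sigma\Lambda_0}{\sqrt n}\le R_n^{\rm seq}(P)\le R(D)\le\frac{C\sigma\Lambda_0}{\sqrt n}.$$
*For every $n\ge8p$, the same inequalities hold with $R_n(P)$ in place of $R(D)$.*

Without constraints, $\Lambda_0=m^{3/2}$. Thus $\Theta(m^3\sigma^2/\delta^2)$ runs are necessary and sufficient when $\delta\le\sigma$, even for a sequential experiment, although the model has only about $m^2/2$ parameters.

## 7 Concluding remarks

Under the PWO model, one combinatorial index determines the cost of selecting a near-optimal order with a fixed design, up to logarithmic factors. For ordered groups with at most one constraint each, designs with the moment matrix of the full design are optimal for selection up to a constant. Under general constraints, $D$- and $G$-optimality do not ensure this.

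The results describe growth rates. The constants and the powers of $L$ have not been optimized, and they are too crude for planning small experiments. Two problems remain open here. One is to find classes of constraints for which the designs of Section 4 can be computed quickly. The other is to determine the sequential risk for all partial orders. Two long chains already form a case that Theorem 5 does not settle.

## Appendix

Four standard facts are used.

**(F1)** Any order of a subset that respects $P$ extends to a feasible order of all components. Indeed, by transitivity, adding this order to $P$ creates no cycle.

**(F2)** The expected maximum of finitely many linear functions of a centered normal vector is nondecreasing in its covariance matrix, in the order $\preceq$. This follows from Jensen's inequality.

**(F3)** If $\Sigma$ is positive definite and $T$ has full column rank, then $\Sigma^{-1}\succeq T(T^T\Sigma T)^{-1}T^T$.

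**(F4)** The expected maximum of $N$ centered normal variables with variances at most $s^2$ is at most $s\sqrt{2\log N}$. A centered normal variable with standard deviation $s$ has expected absolute value at least $s/2$.

Let $\Sigma_F$ be the principal submatrix of a nonsingular $\Sigma(\xi)$ indexed by $F\subseteq E$. By (F2) and (F3),
$$W(\xi)\ge\mathbb E\max_\pi z_F(\pi)^TZ,\qquad Z\sim N(0,\Sigma_F^{-1}). \tag{2}$$
By (F3), this vector also satisfies $\operatorname{Var}(Z_e)\ge1/\operatorname{Var}_\xi(I_e)$ for $e\in F$.

### Proof of Lemma 1

(a) Suppose first that $\Sigma=\Sigma(\xi)$ is nonsingular, and put $V=\sigma^2\Sigma^{-1}/n$. If $\pi^*$ is optimal and $\hat\pi$ maximizes the least squares fit, the shortfall is at most $\{z(\hat\pi)-z(\pi^*)\}^T(\hat\beta-\beta)$. Since $\hat\beta-\beta\sim N(0,V)$, the upper bound follows.

For the lower bound, take the prior $\beta\sim N(0,V)$ with $\beta_0=-(\mathbb E_\xi z)^T\beta$. The posterior mean of $\beta$ then has distribution $N(0,V/2)$. Hence every rule satisfies
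$$\mathbb E\,z(\hat\pi)^T\beta\le2^{-1/2}\sigma W(\xi)/\sqrt n,$$
while $\mathbb E\max_\pi z(\pi)^T\beta=\sigma W(\xi)/\sqrt n$.

If $\Sigma$ is singular, some $z^T\gamma$ is constant on the design but not on $\Pi_P$. With suitable intercepts, $\beta=t\gamma$ and $\beta=-t\gamma$ give the same distribution of the data. The two shortfalls of any order add up to $t$ times the range of $z^T\gamma$. Letting $t\to\infty$ gives $R(D)=\infty$.

(b) Assume that $M(\xi)$ is nonsingular. The theorem of Batson et al. (2012), with their parameter $d=4$, states the following. If $\sum_iv_iv_i^T=I_p$, there are weights $s_i\ge0$, at most $4p$ of them nonzero, with $I_p\preceq\sum_is_iv_iv_i^T\preceq9I_p$.

With $x=(1,z^T)^T$, this gives weights $\omega(\pi)$ on at most $4p$ orders such that
$$M(\xi)\preceq\sum_\pi\omega(\pi)x(\pi)x(\pi)^T\preceq9M(\xi).$$
The intercept entry shows that $\sum_\pi\omega(\pi)\le9$. Use each order $\lceil n\omega(\pi)/18\rceil$ times. This takes at most $n/2+4p\le n$ runs, and the other runs may be arbitrary. The moment matrix is at least $M(\xi)/18$. Since $\Sigma^{-1}$ is a principal submatrix of $M^{-1}$, (F2) completes the proof. ∎

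### Proof of the lower bound in Theorem 1

Fix a nonsingular $\xi$ and a series of parallel pairs. Steps 1 and 2 are carried out for each pair $(A,B)$ in the series.

*Step 1: regular subsets.* Form the greedy chain partitions of $A$ and of $B$. Let $K_0$ be the least positive integer such that at least half of $A$ and at least half of $B$ have $\ell\le K_0$.

In one of the two sets, at least half of the members have $\ell\ge K_0$. Among these members, keep those in the most populous length class, and let $K\ge K_0$ be their largest value of $\ell$. In the other set, keep the members with $\ell\le K$. The resulting sets $A'\subseteq A$ and $B'\subseteq B$, of sizes $a'$ and $b'$, satisfy
$$a'b'\ge\frac{|A||B|}{4L},\qquad h(A'),\,h(B')\le K\le\max\{|A|,h(B)\}.$$
One of them is a disjoint union of chains longer than $K/2$.

*Step 2: contrasts with small variance.* Let $u\in A'$ and $v\in B'$. If $B'$ is the union of long chains, put $\Delta_{uv}=I_{uv}-I_{uv^-}$, where $v^-$ immediately precedes $v$ in its chain. Otherwise, put $\Delta_{uv}=I_{uv}-I_{u^+v}$, where $u^+$ immediately follows $u$ in its chain. If this neighbor does not exist, put $\Delta_{uv}=I_{uv}+1$.

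In a feasible order, each $\Delta_{uv}$ is $0$ or $2$. For one chain and one member of the other set, at most one of these contrasts is nonzero. Hence the positive numbers $\rho_{uv}=\operatorname{Var}_\xi(\Delta_{uv})$ have sum at most $8a'b'/K$. By Jensen's inequality,
$$\sum_{u\in A',\,v\in B'}\rho_{uv}^{-1/2}\ge a'b'\sqrt{K/8}. \tag{3}$$

*Step 3: sums with large error.* Apply (2) with $F$ equal to the union of the sets $A'\times B'$ over the series. Orient each factor as $I_{uv}$ with $u\in A'$. No constraint leads from a later pair of the series to an earlier one. By (F1), the orders of the sets $A'\cup B'$ can be chosen independently, so the maximum in (2) is a sum of one maximum for each pair. It remains to bound the expectation $w$ of one such maximum.

Let $U\subseteq A'$ be nonempty with no internal constraint, and let $v\in B'$. Let $\Gamma$ be the covariance matrix of $(\Delta_{uv})_{u\in U}$ under $\xi$. This vector equals $T^Tz_F$ plus a constant. The subtracted factors lie outside $U\times\{v\}$, so the rows of $T$ indexed by $U\times\{v\}$ form an identity matrix. By (F3), the covariance matrix of $(Z_{uv})_{u\in U}$ is at least $\Gamma^{-1}$.

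For $J\subseteq U$, write $Z_{Jv}=\sum_{u\in J}Z_{uv}$. Let $\chi$ be $1$ on $J$ and $-1$ on $U\setminus J$. Then
$$\operatorname{sd}(Z_{Jv})+\operatorname{sd}(Z_{U\setminus J,v})\ge\|\Gamma^{-1/2}\chi\|\ge\frac{\chi^T\Gamma^{-1/2}\chi}{\sqrt{|U|}}.$$
Average over a uniformly chosen $J$. Jensen's inequality gives $(\Gamma^{-1/2})_{uu}\ge\Gamma_{uu}^{-1/2}$, so
$$\mathbb E_J\operatorname{sd}(Z_{Jv})\ge\frac{\operatorname{tr}\Gamma^{-1/2}}{2\sqrt{|U|}}\ge\frac1{2\sqrt{|U|}}\sum_{u\in U}\rho_{uv}^{-1/2}. \tag{4}$$

*Step 4: interleaving.* Divide $B'$ into levels $V_1,\dots,V_K$ according to the size of the longest chain ending at each member. Constraints lead only from lower to higher levels. Do the same for $A'$, and cut its levels into sets of size at most $r=\lceil a'/K\rceil$. This gives at most $2K$ sets $U_1,U_2,\dots$, again with constraints only from lower to higher indices. Sets with indices outside these ranges are empty.

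Fix an integer $s$ and subsets $J_i\subseteq U_i$. For each integer $i$ in increasing order, list

1. an arbitrary subset of $V_{i+s}$;
2. the set $J_i$;
3. the rest of $V_{i+s}$;
4. the set $U_i\setminus J_i$.

Every such order of $A'\cup B'$ respects $P$. Among the factors in $A'\times B'$, moving $v\in V_{i+s}$ across $J_i$ changes exactly the $I_{uv}$ with $u\in J_i$. The maximum over these orders is therefore a fixed linear function of $Z$ plus $\sum_i\sum_{v\in V_{i+s}}|Z_{J_iv}|$. By (F4),
$$w\ge\frac12\sum_i\sum_{v\in V_{i+s}}\operatorname{sd}(Z_{J_iv}).$$
Average over the sets $J_i$ and over the $3K$ shifts $-2K<s\le K$. Each $U_i$ meets each $V_j$ for exactly one shift. By (3) and (4),
$$w\ge\frac1{12K\sqrt r}\sum_{u,v}\rho_{uv}^{-1/2}\ge\frac{a'b'}{12\sqrt{8Kr}}.$$
Finally, $Kr\le a'+K\le2\max\{|A|,h(B)\}$, so $w\ge\operatorname{val}(A,B)/(192L)$. Summing over the series proves the bound. ∎

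### Proof of Lemma 2

All predecessors and successors are taken within the given set. If some component has at least $s/8$ of each, the first alternative holds.

Otherwise, after reversing all constraints if necessary, at least $s/2$ components have fewer than $s/8$ predecessors. Let $X$ be the set of these components. For any set $S$, let $\overline S$ consist of $S$ and all its predecessors. Then $|\overline X|\ge s/2$, while $|\overline{\{v\}}|<s/8+1\le s/4$ for $v\in X$.

Split $X$ into nearly equal parts $X_1,X_2$. No constraint joins $\overline{X_1}\setminus\overline{X_2}$ and $\overline{X_2}\setminus\overline{X_1}$. If both sets have size at least $s/(4L)$, the second alternative holds. If not, some $X_i$ has $|\overline{X_i}|>|\overline X|-s/(4L)$. Replace $X$ by this part and repeat.

If the second alternative never occurred, at most $L$ steps would give a single component with $|\overline{\{v\}}|\ge s/4$, a contradiction. ∎

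### Proof of Theorem 3

Let $T_j$ be the total cost of the pieces in $E_j$. Since $H$ is subadditive,
$$|E_j|\le2^jT_j,\qquad H(E_j)\le2^{1-j}T_j .$$
The orders $\pi^{(j-1)}$ and $\pi^{(j)}$ agree on $\bigcup_{i>j}E_i$. Both are determined by the pattern of $\pi$ on $\bigcup_{i\ge j}E_i$. Therefore
$$\dim\operatorname{span}\mathcal D_j\le q_j:=\sum_{i\le j}2^iT_i,\qquad\log_2|\mathcal D_j|\le H_j:=\sum_{i\ge j}2^{1-i}T_i .$$

Let $S_j$ be the second moment matrix of $\eta_j$. By the equivalence theorem of Kiefer and Wolfowitz (1960), the largest prediction variance of a $D$-optimal measure equals the dimension of the model. Hence $dd^T\preceq q_jS_j$ for all $d\in\mathcal D_j$. This is trivial if $\mathcal D_j=\{0\}$.

Conditioning on the choices made before the last coin toss in Step 4 gives
$$\Sigma(\xi)\succeq\frac1{4L}\sum_jS_j .$$
Also $\pi^{(0)}=\pi$, and $\pi^{(L)}$ does not depend on $\pi$. Thus every $z(\pi)$ is a fixed vector plus one vector from each $\mathcal D_j$. These sets together span $\mathbb R^E$, so $\Sigma(\xi)$ is nonsingular, and $d^T\Sigma(\xi)^{-1}d\le4Lq_j$ for $d\in\mathcal D_j$.

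By (F4) and the Cauchy–Schwarz inequality,
$$W(\xi)\le\sum_j\sqrt{8Lq_jH_j}\le\sqrt{8L}\Big(\sum_j2^{-j}q_j\Big)^{1/2}\Big(\sum_j2^jH_j\Big)^{1/2}.$$
The two sums are at most $2T$ and $4T$, respectively. ∎

### Proof of Theorem 2 and the upper bound in Theorem 1

A pattern on pairs among $s$ components is determined by the order of those components. A piece of this kind has
$$\operatorname{cost}\le\sqrt L\,s^{3/2}. \tag{5}$$
Now suppose that a piece lies in $A\times B$, where $|A|=a$, $|B|=b$, and $B$ is covered by $d$ chains. Its pattern is determined by the position of each member of $A$ relative to each chain. It is also determined by the order of $A\cup B$. Hence
$$\operatorname{cost}\le\sqrt{L\,ab\,\min\{ad,\ a+b\}}. \tag{6}$$

Consider a segment whose halves are joined by a free pair, and let $\lambda\ge1$ be its largest recorded value. No constraint leads from $Y$ to $X$. This property, the values and the costs are unchanged when $X,Y$ are exchanged and all constraints are reversed.

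*Pieces from Step 5.* Let $u\in A$ and $w\in B^-$. The constraint $w\to u$ is impossible, because $w\in Y$ and $u\in X$. The constraint $u\to w$ would imply $u\to v$ for all $v\in B$, contrary to the definition of $A$. So $(A,B^-)$ is a parallel pair.

Suppose the class has $s$ members and chain sizes in $[2^j,2^{j+1})$. Put $h=h(B^-)<2^{j+1}$ and $b=\lceil s/8\rceil$. Then $B$ is covered by $d\le s/2^j\le16b/h$ chains. Also $a\le k\le2Ls\le16Lb$. Therefore
$$\min\{ad,\ a+b\}\le\frac{17L\,ab}{\max\{a,h\}}.$$
By (6), the cost of the piece is at most $\sqrt{17}\,L\operatorname{val}(A,B^-)\le5L\lambda$.

The large classes contain at least half of $Y$. Each pass through Step 5 thus deletes at least $k/16\ge(|X|+|Y|)/32$ components. There are at most $32L$ passes, with at most $L$ pieces each. Their total cost is at most $160L^3\lambda$.

*The piece from Step 4.* By (5), its cost is at most $\sqrt L(2k)^{3/2}$. If $k<16L$, this is at most $CL^2\lambda$. Otherwise, both sets of the recorded parallel pair have size at least $k/(8L^2)$. Then $\lambda\ge\{k/(8L^2)\}^{3/2}$, and the cost is at most $64L^{7/2}\lambda$.

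The pieces of the segment partition the free pairs between its halves, at total cost at most $CL^{7/2}\lambda$. Every free pair is separated in exactly one segment. At each of the at most $L$ depths, the best recorded pairs of the segments form a series. Hence $\hat\Lambda\le\Lambda(P)$, and the total cost is at most $CL^{9/2}\hat\Lambda$. There are fewer than $m$ segments, and each pass takes polynomial time.

Theorem 3 and the lower bound already proved now give
$$\frac{\Lambda(P)}{192L}\le W(P)\le CL^5\hat\Lambda\le CL^5\Lambda(P).$$
This completes Theorem 2 and the width bounds of Theorem 1. The risk bounds follow from Lemma 1. ∎

### Proof of Theorem 4

(a) Under $\xi_0$, the groups are ordered independently. For an unconstrained group, the PWO factors have mean zero and second moment matrix at least $I/3$ (Peng et al., 2019, Theorem 2).

Reversing an order changes the sign of every factor. Conditioning on one factor being $1$ therefore leaves the second moment matrix unchanged. The covariance matrix of the remaining factors is a Schur complement of that matrix, and is again at least $I/3$. Thus $\Sigma(\xi_0)^{-1}\preceq3I$.

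By (F2), it suffices to prove that, for $k$ unconstrained components and independent standard normal $g_{ij}$,
$$\mathbb E\max_\pi\sum_{i<j}g_{ij}I_{ij}(\pi)\le Ck^{3/2}.$$
The argument is that of Fernandez de la Vega (1983). Label position $i$ by the binary expansion of $(i-1)/k$. At most $2^{1-l}k^2$ pairs have labels that first differ in digit $l$. These pairs and their directions are determined by the first $l$ digits of all components, for which there are at most $2^{lk}$ possibilities. By (F4), the expected maximum is at most $k^{3/2}\sum_{l\ge1}(4l2^{-l})^{1/2}$.

(b) Only one feasible order places the last member of the first chain before the first member of the second. The corresponding factor has variance at most $4/\binom{2k}k$. Apply (2) and (F4) to this single pair.

(c) Let $b=d^3$, let $G$ be the group, and let $u$ be the extra component. Make one piece from the pairs between $u$ and the chain, and another from the pairs within $G\cup\{u\}$. Their costs are at most $\sqrt{bL}$ and $\sqrt L(d+1)^{3/2}$. Theorem 3 gives $W(P)\le CLd^{3/2}$.

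The $D$-optimal moment matrix is unique. By symmetry and concavity, it is attained by a measure $\xi$ that is invariant under permutations of $G$. For $1\le i\le b$, let $S_i$ be the event that $u$ immediately precedes the $i$th member of the chain. Let $S_0$ be the event that $u$ follows the whole chain, and put $\alpha=\xi(S_0)$.

The model has a basis in three parts:

1. the indicators of $S_1,\dots,S_b$;
2. the factors within $G$;
3. the indicator of $S_0$ and the $d$ functions $I_{uv}-1$, $v\in G$, all of which vanish outside $S_0$.

Given any $S_i$, the order of $G$ is uniform. Hence the first part is orthogonal to the other two.

Now vary $\alpha$, keeping the conditional distributions on $S_0$ and on its complement fixed. The moment matrix $M_G$ of the second part does not change. Taking a Schur complement shows that the determinant is proportional to
$$(1-\alpha)^b\alpha^{d+1}\det(Q_1-\alpha Q_2M_G^{-1}Q_2^T),$$
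where $Q_1,Q_2$ are moment matrices conditional on $S_0$. The last factor does not decrease when $\alpha$ decreases. The product of the first two factors is strictly decreasing for $\alpha>(d+1)/(b+d+1)$. Optimality therefore forces
$$\alpha\le\frac{d+1}{b+d+1}\le\frac2{d^2}.$$

For $v\in G$, it follows that $\operatorname{Var}_\xi(I_{uv})\le4\alpha$. All $2^d$ patterns on $F=\{u\}\times G$ are feasible. By (2) and (F4), $W(\xi)\ge d/(4\sqrt\alpha)\ge cd^2$. Since $m=d^3+d+1$, the result follows. ∎

### Proof of Theorem 5

By scaling, take $\sigma=1$. It suffices to prove the following claim.

*For $k\ge2$ unconstrained components and any $n$, there is a prior under which every sequential experiment has expected shortfall at least $ck^{3/2}/\sqrt n$.*

Indeed, put independent priors of this kind on the sets $G_g$, add their intercepts, and set all other coefficients to zero. By (F1), the shortfall is the sum of the shortfalls within the sets. Given the parameters of the other sets, the experiment induces a sequential experiment on $G_g$. So the lower bounds add.

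For bounded $k$, take $\beta_{12}=\pm1/(2\sqrt n)$ with equal probabilities and all other parameters zero. The Kullback–Leibler divergence between the two laws of the data is $1/2$. By Pinsker's inequality, the pair is misordered with probability at least $1/4$, at a cost of $1/\sqrt n$.

It remains to treat $k$ larger than an absolute constant. The prior will hide a signal among Gaussian coefficients. This device was used for other adaptive lower bounds by Price and Woodruff (2013) and Simchowitz et al. (2018). Here a known penalty also confines the good orders to a small code, so that the hidden signal decides which order is best.

Put
$$q=\lfloor k/8\rfloor,\qquad\lambda=1/20,\qquad\eta=\lambda^2/256,\qquad r=\lfloor\kappa q\rfloor .$$
The absolute constant $0<\kappa\le1/176$ is chosen so that $\sum_{j\le4r}\binom{2q}j\le e^{\eta q/2}$.

*Step 1: a small code.* Let $Q=\lceil2\cdot4^qe^{-\eta q}\rceil$ and $\mu=4^q/Q$, so that $e^{\eta q}/4\le\mu\le e^{\eta q}/2$. Choose $a_0,\dots,a_{2q}$ independently and uniformly from $\{0,\dots,Q-1\}$, and put
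$$\mathcal C=\Big\{b\in\{0,1\}^{2q}:\sum_{i=1}^{2q}a_ib_i\equiv a_0\pmod Q\Big\}.$$
The events $b\in\mathcal C$ are pairwise independent and have probability $1/Q$. For $S\subseteq\{1,\dots,2q\}$, let $X_S=\sum_{b\in\mathcal C}(-1)^{\sum_{i\in S}b_i}$. Each $X_S$ has variance at most $\mu$. Its mean is $\mu$ if $S$ is empty, and zero otherwise.

By the inequalities of Chebyshev and Markov, for large $q$ the $a_i$ can be fixed so that
$$\mu/2\le|\mathcal C|\le2\mu\le e^{\eta q},\qquad\sum_{0<|S|\le4r}X_S^2\le2\mu e^{\eta q/2}\le|\mathcal C|^2 .$$
The Cauchy–Schwarz inequality and Parseval's identity then give
$$\mathbb E_{\mathcal C}f\le(2\,\mathbb E_{\rm cube}f^2)^{1/2} \tag{7}$$
for every polynomial $f$ of degree at most $4r$. The expectations are uniform on $\mathcal C$ and on $\{0,1\}^{2q}$.

*Step 2: a tail bound.* Let $\zeta,\zeta'\in\{\pm1\}^q$ be the two halves of $(2b_i-1)_{i\le 2q}$, and put $\psi(b)=\zeta\otimes\zeta'$. We show that, if $0\preceq A\preceq I$ and $\operatorname{tr}A\le4rq$, then
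$$\mathbb P_{\mathcal C}(\psi^TA\psi\ge44rq)\le2e^{-r}. \tag{8}$$

For uniform signs $\zeta$, a standard normal vector $g$, and $0\preceq B\preceq I/4$,
$$\mathbb Ee^{\zeta^TB\zeta}=\mathbb Ee^{\sqrt2\,g^TB^{1/2}\zeta}\le\mathbb Ee^{g^TBg}=\det(I-2B)^{-1/2}\le e^{2\operatorname{tr}B}.$$
Let $X=\psi^TA\psi/(8q)$. Let $A'\preceq qI$ be the sum of the $q$ diagonal $q\times q$ blocks of $A$. Applying the last inequality first to $\zeta$ and then to $\zeta'$ gives
$$\mathbb E_{\rm cube}e^X\le\mathbb E\exp\{\zeta'^TA'\zeta'/(4q)\}\le\exp\{\operatorname{tr}A/(2q)\}\le e^{2r}.$$
Since $X^{2r}\le(2r/e)^{2r}e^X$, we obtain $\mathbb E_{\rm cube}X^{2r}\le(2r)^{2r}$. By (7), $\mathbb E_{\mathcal C}X^r\le\sqrt2(2r)^r$. Markov's inequality and $16e<44$ prove (8).

*Step 3: representing the code by orders.* This step uses the embedding of Maksimenko (2017). Label $8q$ of the components $u_i,v_i$, $1\le i\le4q$. Write $[uv]=(1+I_{uv})/2$ and $b_i(\pi)=[u_iv_i]$. Define
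$$\Phi_0=\sum_{i<j}\Big\{[v_iu_j]+\big([u_iv_i]+[v_iv_j]-[u_iv_j]\big)+\big([u_iu_j]+[u_jv_j]-[u_iv_j]\big)\Big\}.$$
Each of the three terms is a nonnegative integer. Suppose that $\Phi_0=0$ and $i<j$. Then $[u_iv_j]\ge\max\{b_i,b_j\}$. If $b_i=b_j=0$, the four components appear in the order $v_j,u_j,v_i,u_i$. Consequently,
$$b_ib_j=b_i+b_j-[u_iv_j]\qquad\text{when }\Phi_0=0. \tag{9}$$

Every vector of $4q$ bits occurs with $\Phi_0=0$. To see this, list the $u_i$ with $b_i=1$, then the consecutive pairs $v_i,u_i$ with $b_i=0$, and then the $v_i$ with $b_i=1$. In each of the three parts, use decreasing order of $i$.

By (9), the polynomial
$$\Big(\sum_{i\le2q}a_ib_i-a_0-Q\sum_{i>2q}b_i\Big)^2$$
agrees on $\{\Phi_0=0\}$ with an affine function $\Phi_1$ of the PWO factors that takes integer values. Add a sufficiently large integer multiple of $\Phi_0$ to $\Phi_1$. The result is a nonnegative integer-valued affine function $\Phi$, with zero set $\mathcal Z=\{\Phi_0=\Phi_1=0\}$.

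Write $b(\pi)$ for the first $2q$ bits. The other bits can represent any quotient from $0$ to $2q$, so $\{b(\pi):\pi\in\mathcal Z\}=\mathcal C$.

Let $\Psi(\pi)$ have entries $1+2b_i+2b_j-4[u_iv_j]$ for $i\le q<j\le2q$. This vector is affine in the PWO factors, and $\|\Psi(\pi)\|^2\le25q^2$ for every order. By (9), $\Psi(\pi)=\psi(b(\pi))$ on $\mathcal Z$.

*Step 4: the prior.* Let $\theta$ be uniform on $\mathcal C$, and let $g\sim N(0,I_{q^2})$ be independent of it. Take the mean response
$$\tau(g+s)^T\Psi(\pi)-K\Phi(\pi),\qquad s=\frac{\lambda\psi(\theta)}{\sqrt q},\qquad\tau^2=\frac{4r}{25qn}.$$
This has the form (1). Put $\delta_0=\tau\lambda q^{3/2}/4$, which is at least $ck^{3/2}/\sqrt n$. Choose the constant $K$ so large that, with probability at least $0.9$, every order outside $\mathcal Z$ has shortfall at least $\delta_0$.

A union bound gives, for large $q$,
$$\mathbb P\Big(\max_{b\in\mathcal C}|g^T\psi(b)|>\lambda q^{3/2}/8\Big)\le2e^{\eta q-\lambda^2q/128}\le0.1 .$$
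Call the selection a *success* if $\psi(b(\hat\pi))^T\psi(\theta)>q^2/2$. Compare an unsuccessful selection in $\mathcal Z$ with an order in $\mathcal Z$ whose code word is $\theta$. It loses at least $2\delta_0$ through $s$. Outside the event just bounded, it recovers at most $\delta_0$ through $g$.

Thus, apart from an event of probability at most $0.2$, every unsuccessful selection has shortfall at least $\delta_0$. It remains to show that success has probability at most $0.1$.

*Step 5: the information in the responses.* Since the prior is fixed, it suffices to treat deterministic strategies. After the known term $-K\Phi$ is removed, the responses are
$$y_t=w_t^T(g+s)+\epsilon_t,\qquad w_t=\tau\Psi(\pi_t).$$
Put $V_t=(I+\sum_{i\le t}w_iw_i^T)^{-1}$ and $A_t=I-V_t$. The matrix $A_t$ is determined before $y_t$ is observed. Moreover,
$$0=A_0\preceq A_1\preceq\cdots\preceq A_n\preceq I,\qquad\operatorname{tr}A_n\le\sum_t\|w_t\|^2\le4rq .$$

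Let $\mathbb P$ be the joint law of $\theta$ and the responses. Let $\mathbb P_0$ be their law when $s$ is omitted from the responses. Under $\mathbb P_0$, the responses are independent of $\theta$.

Under $\mathbb P$, given $\theta$ and the first $t-1$ responses, $g+s$ is normal with covariance $V_{t-1}$ and mean $V_{t-1}(s+\sum_{i<t}w_iy_i)$. The same formula with $s=0$ holds under $\mathbb P_0$. The divergence between the two conditional laws of $y_t$ is therefore
$$\frac{(w_t^TV_{t-1}s)^2}{2(1+w_t^TV_{t-1}w_t)}=\frac12s^T(A_t-A_{t-1})s,$$
by the Sherman–Morrison formula.

Replace $y_t$ by a blank whenever $\psi(\theta)^TA_t\psi(\theta)\ge44rq$. Once a blank occurs, all later responses are blank. By the chain rule, the conditional divergences telescope up to the first blank. Hence the divergence between the two laws of $\theta$ and the censored responses is at most
$$\frac{\lambda^2}{2q}\cdot44rq=22\lambda^2r .$$

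Let $\mathcal E$ be the event that a blank occurs, or that no blank occurs and the selection succeeds. It is determined by $\theta$ and the censored responses, and it contains the event of success.

Under $\mathbb P_0$, condition on all uncensored responses and apply (8) twice. First take $A=A_n$. Then take the orthogonal projection onto $\psi(b(\hat\pi))$, for which success implies $\psi(\theta)^TA\psi(\theta)>q^2/4\ge44rq$. This gives $\mathbb P_0(\mathcal E)\le4e^{-r}$.

The data processing inequality, applied to the indicator of $\mathcal E$, now yields
$$\mathbb P(\mathcal E)\le\frac{22\lambda^2r+\log2}{r-\log4}\le0.1$$
for large $q$, since $22\lambda^2=0.055$. The expected shortfall is therefore at least $0.7\,\delta_0$. This proves the claim and the theorem. ∎
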